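# Aggregation-based multigrid from the ordering of the coefficients alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid with unsmoothed aggregation is analyzed for families of matrices whose coefficients share the same ranking. For symmetric positive definite, diagonally dominant M-matrices on any graph with $m$ edges, the ranking of the edge weights is shown to be enough to build one hierarchy and one cycle whose convergence factor is at most $1/2$ for all weights with that ranking. The cycle costs $O(m\log^{5/2}m)$ operations on planar graphs. On general graphs it costs $O(m\log^{21/2}m)$, after a randomized setup. The coarse matrices differ from the Galerkin ones but are fixed linear functions of the weights. The same bounds hold, counted in block operations, for matrix-valued weights that form a chain in the Loewner order, however ill conditioned they are. Finally, for additive cycles of the type used here, with a bounded number of unknowns per aggregate, one factor $\log m$ in the cost cannot be avoided.

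## 1. Introduction

This paper deals with linear systems

$$Ax=f \tag{1.1}$$

whose symmetric positive definite (SPD) matrix is associated with a connected graph. The graph has nodes $0,1,\dots,n$ and edges numbered $1,\dots,m$, with $m\ge2$ and parallel edges allowed. The matrix is defined by

$$v^TAv=\sum_{e=\{i,j\}}(v_i-v_j)^TW_e\,(v_i-v_j),\qquad v_0=0, \tag{1.2}$$

where $v_i\in\mathbb R^b$ and the weights $W_e$ are $b\times b$ SPD matrices. Node $0$ accounts for Dirichlet conditions and zero order terms. For $b=1$, (1.2) describes all SPD diagonally dominant M-matrices. We assume that

$$W_1\succeq W_2\succeq\dots\succeq W_m\succ0 \tag{1.3}$$

in the Loewner order. For scalar weights this only means that the edges have been sorted.

Napov and Notay [14] bound the two-grid convergence factor of an aggregation method by quantities attached to the individual aggregates. For coefficients that are constant on well resolved subdomains, their analysis leads to a simple rule: nodes on a discontinuity should be aggregated with the region where the coefficient is largest. A notable feature of this rule is that it compares coefficients without using their values. One aggregation then serves for all sizes of the jumps.

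It is natural to ask whether this remains true on all levels and for arbitrary geometries. The obstacle is that Galerkin coarsening does not preserve the ranking, since many weak edges may add up to more than one strong edge. The quality control of [15] therefore evaluates the entries on each level. It guarantees the convergence rate, but not, in general, the cost. Analyses based on quasi-monotonicity [5, 16] do use only comparisons, but they restrict the geometry of the jumps.

The closest earlier result is Vaidya's preconditioner (see [3]), which is selected from a maximum weight spanning tree by comparisons. For bounded degree it solves (1.1) to fixed accuracy in $O(n^{1.75})$ operations, and in $O(n^{1.2})$ if the graph is planar. Its recursive use [17] and the later solvers [6, 8, 9] are faster, but they choose their structure from numerical values. So does the aggregation method of [10].

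We show that the ranking is enough to reach nearly linear cost on every graph. The aggregates, the sparsity patterns and all parameters of the cycle are computed from the graph and the numbering of its edges. The resulting method halves the error for every choice of weights satisfying (1.3) (Theorems 4.3 and 5.2).

For a single scalar matrix, the solvers in [6, 8, 9] have a lower cost. The gain here is that one hierarchy covers the whole family, and this has a consequence for $b>1$. Three or more matrices $W_e$ cannot in general be diagonalized together, so (1.1) does not split into scalar problems. Replacing each $W_e$ by a multiple of the identity, as needed to apply the block solver of [11], costs a factor equal to its condition number. Moreover, without an assumption like (1.3), systems with $2\times2$ semidefinite weights are as hard as general sparse systems of polynomial conditioning [12]. To our knowledge, no nearly linear solver was available under (1.3).

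Several ingredients are known. The cycle is of AMLI type [1]. Amplifying a spanning tree from level to level comes from [9]. Cutting each tree path at its weakest edge and moving the other edges to the roots is used in [13]. The sparsification in Section 5 follows [7]. What is new is their combination into a hierarchy where each step has two-grid condition number at most 4 while the bound on the level size is halved. This is exactly the limit case for an AMLI W-cycle. Any larger constant would make our estimate lose a power of $m$, and we avoid this by paying for all constants once, on the finest level.

Section 2 describes the schemes, and Section 3 analyzes them under two algebraic assumptions. Section 4 constructs the aggregates, treats planar graphs and gives the lower bound. General graphs are treated in Section 5. Operation counts assume exact arithmetic.

## 2. Aggregation-based multilevel schemes

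A hierarchy is a sequence of partitions of $\{0,\dots,n\}$ into *aggregates*, indexed by the level $\ell=0,\dots,L$. Level $0$ consists of singletons, and each aggregate of level $\ell+1$ is a union of aggregates of level $\ell$. The aggregate containing node $0$ has value zero. Each of the other $n_\ell$ aggregates carries one unknown in $\mathbb R^b$.

The prolongation $P_\ell$ copies the value of each aggregate of level $\ell+1$ to the aggregates of level $\ell$ that it contains. The Galerkin matrices are

$$G_0=A,\qquad G_{\ell+1}=P_\ell^TG_\ell P_\ell .$$

A *cycle* is specified by:

- SPD level matrices $A_\ell$, with $A_0=A$;
- symmetric nonnegative definite smoothing matrices $X_\ell$ that do not couple unknowns lying in different aggregates of level $\ell+1$;
- polynomials $p_\ell$ of degree $\gamma_\ell\ge1$ with $p_\ell(0)=0$.

It is defined by $Z_L=A_L^{-1}$ and

$$Y_\ell=X_\ell+P_\ell Z_{\ell+1}P_\ell^T,\qquad Z_\ell=p_\ell(Y_\ell A_\ell)A_\ell^{-1}. \tag{2.1}$$

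Matrices on a level without unknowns are void. Since $p_\ell(0)=0$, applying $Z_\ell$ takes $\gamma_\ell$ applications of $Y_\ell$ and $\gamma_\ell-1$ products with $A_\ell$. Level $\ell$ is thus visited $\Gamma_\ell=\gamma_0\cdots\gamma_\ell$ times. The iteration matrix is $E=I-Z_0A$, and its spectral radius $\rho(E)$ equals its energy norm.

We call the cycle *admissible* if no level overcorrects; that is, if for all $\ell<L$

$$X_\ell+P_\ell A_{\ell+1}^{-1}P_\ell^T\preceq A_\ell^{-1}\qquad\text{and}\qquad 0\le p_\ell\le1\ \text{ on }[0,1]. \tag{2.2}$$

By induction from the coarsest level, $Y_\ell$ and $Z_\ell$ then lie between $0$ and $A_\ell^{-1}$.

We write $\|v\|_M^2=v^TMv$, also when $M$ is only nonnegative definite.

## 3. Algebraic analysis

In this section $L\ge4$ and $n_L=0$. Each aggregate has a distinguished node, its *root*. Roots of level $\ell+1$ are also roots of level $\ell$, and node $0$ is always a root.

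Let $R_\ell$ restrict a vector of level $\ell$ to the roots of level $\ell+1$. Let $J_\ell$ extend by zero a vector given on the remaining unknowns of level $\ell$. Then $R_\ell P_\ell=I$, $R_\ell J_\ell=0$, and $(J_\ell\ \ P_\ell)$ is invertible.

Suppose that symmetric nonnegative definite matrices $F_\ell$ are given, with $F_\ell P_\ell=0$ and

$$\|v-P_\ell R_\ell v\|_{G_\ell}^2\le 8\cdot2^\ell\,\|v\|_{F_\ell}^2\qquad\text{for all }v\text{ of level }\ell, \tag{3.1}$$

$$\|R_{\ell-1}\cdots R_0v\|_{F_\ell}^2\le2^\ell\,\|v\|_A^2\qquad\text{for all }v\text{ of level }0. \tag{3.2}$$

The matrix $F_\ell$ plays the role of the block diagonal term in the splitting of [14]. However, (3.1) allows the aggregate quality to deteriorate geometrically with the level.

To leave room for sparsification, let $\varepsilon=1/L$ and let $\widehat G_\ell$ be symmetric matrices with

$$\widehat G_0=A,\qquad G_\ell\preceq\widehat G_\ell\preceq(1+\varepsilon)G_\ell . \tag{3.3}$$

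We compensate for the deterioration by adding, on each level, the matrices $F_j$ of that level and of all coarser ones. Set $\beta=64L$ and $g_\ell=(1+\varepsilon)^{2\ell}$, and note that $g_\ell<8$ for $\ell\le L$. Define

$$S_\ell=2^{-\ell}F_\ell+R_\ell^TS_{\ell+1}R_\ell,\qquad H_\ell=g_\ell\widehat G_\ell+\beta\,4^\ell S_\ell, \tag{3.4}$$

$$X_\ell=J_\ell\big(2^{\ell+1}\beta\,J_\ell^TF_\ell J_\ell\big)^{-1}J_\ell^T . \tag{3.5}$$

The inverse exists by (3.1).

**Theorem 3.1.** *Assume (3.1)–(3.3). Then $A\preceq H_0\preceq(1+64L^2)A$ and, for $\ell<L$,*

$$\tfrac14H_\ell^{-1}\preceq X_\ell+P_\ell H_{\ell+1}^{-1}P_\ell^T\preceq H_\ell^{-1}. \tag{3.6}$$

*Proof.* By (3.2), each of the $L$ terms of $S_0$ is bounded by $A$. This gives the first statement.

Let $K=2^{\ell+1}\beta F_\ell+R_\ell^TH_{\ell+1}R_\ell$. Since $F_\ell P_\ell=0$ and $R_\ell J_\ell=0$, the matrix $K$ is block diagonal in the basis $(J_\ell\ \ P_\ell)$, and its inverse is the middle term of (3.6). It remains to prove $H_\ell\preceq K\preceq4H_\ell$.

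Fix $v$ and set

$$y=R_\ell v,\quad \phi=2^\ell\|v\|_{F_\ell}^2,\quad \psi=4^\ell\|y\|_{S_{\ell+1}}^2,\quad q=g_\ell\|v\|_{\widehat G_\ell}^2,\quad q_c=g_{\ell+1}\|y\|_{\widehat G_{\ell+1}}^2 .$$

Then

$$\|v\|_{H_\ell}^2=q+\beta\phi+\beta\psi,\qquad \|v\|_K^2=q_c+2\beta\phi+4\beta\psi. \tag{3.7}$$

Write $v=P_\ell y+(v-P_\ell y)$. Young's inequality, (3.1) and (3.3) give

$$q\le g_\ell(1+\varepsilon)\Big[(1+\varepsilon)\|y\|_{G_{\ell+1}}^2+8(1+\varepsilon^{-1})\phi\Big]\le q_c+8Lg_{\ell+1}\phi\le q_c+\beta\phi .$$

By (3.7), $H_\ell\preceq K$.

Conversely, $\|y\|_{G_{\ell+1}}^2\le2\|v\|_{G_\ell}^2+16\phi$. Since $\varepsilon\le1/4$ and $\beta\ge256$,

$$q_c\le2(1+\varepsilon)^3q+160\phi\le4q+\beta\phi .$$

By (3.7), $K\preceq4H_\ell$. ∎

The next theorem shows that polynomials of degree two suffice on all coarse levels.

**Theorem 3.2.** *Assume (3.1)–(3.3). Take $A_\ell=H_\ell$ for $\ell\ge1$, and $X_\ell$ from (3.5). There are polynomials depending only on $L$, with $\gamma_0=O(L^{3/2})$ and $\gamma_\ell=2$ for $\ell\ge1$, such that the cycle is admissible and $\rho(E)\le1/2$.*

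*Proof.* Let $a_\ell=1/(1+3(L-\ell))$ and, for $\ell\ge1$,

$$p_\ell(x)=\frac{4x(1+a_\ell-x)}{(1+a_\ell)^2}.$$

This polynomial maps $[0,1]$ into $[0,1]$, and it is at least $4a_\ell/(1+a_\ell)^2$ on $[a_\ell,1]$.

We claim that $a_\ell H_\ell^{-1}\preceq Y_\ell\preceq H_\ell^{-1}$ for all $\ell<L$. For $\ell=L-1$ this is (3.6). If it holds on level $\ell+1$, then, with $a=a_{\ell+1}$,

$$\frac{4a}{(1+a)^2}H_{\ell+1}^{-1}\preceq Z_{\ell+1}\preceq H_{\ell+1}^{-1}.$$

By (3.6), $a(1+a)^{-2}H_\ell^{-1}\preceq Y_\ell\preceq H_\ell^{-1}$. The claim follows because $(1+a)^2/a\le1/a+3=1/a_\ell$.

With Theorem 3.1, the spectrum of $Y_0A$ therefore lies in $[1/\kappa,1]$, where $\kappa=(1+3L)(1+64L^2)$. Let $\mathcal T$ be the Chebyshev polynomial of degree $\gamma_0=\lceil\sqrt\kappa\,\rceil$, and set

$$\xi(x)=\frac{\kappa+1-2\kappa x}{\kappa-1},\qquad p_0(x)=\frac{\mathcal T(\xi(0))-\mathcal T(\xi(x))}{\mathcal T(\xi(0))+1}.$$

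Then $p_0(0)=0$ and $0\le p_0\le1$ on $[0,1]$. Also $\mathcal T(\xi(0))\ge1+2\gamma_0^2/\kappa\ge3$, so $p_0\ge1/2$ on $[1/\kappa,1]$. Hence $\rho(E)\le1/2$. Admissibility follows from (3.6) and $H_0^{-1}\preceq A^{-1}$. ∎

## 4. Aggregation by order, and planar problems

### 4.1. Preliminaries

The construction in this subsection applies to every graph and does not use the weights. Let $L=\max(4,\lceil\log_22m\rceil)$.

*The tree.* Scan the edges in increasing order, and keep an edge if its endpoints are not yet connected. This gives a spanning tree $T$ with the following property:

$$\text{the tree path between the endpoints of an edge }e\text{ uses only edges }f\le e. \tag{4.1}$$

*The roots.* We choose sets of roots $\{0\}=C_L\subseteq C_{L-1}\subseteq\dots\subseteq C_0$. A *cell* of level $\ell$ is a connected component of $T$ after removal of $C_\ell$. Its *neighbors* are the roots adjacent to it in $T$. Its *volume* is the sum of the degrees of its nodes in the whole graph. We maintain that

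$$\text{each cell of level }\ell\text{ has volume less than }2^\ell\text{ and at most two neighbors.} \tag{4.2}$$

This holds for $\ell=L$. To obtain $C_\ell$ from $C_{\ell+1}$, treat each cell of level $\ell+1$ with volume at least $2^\ell$ as follows.

1. Add a centroid $z$ of the cell, that is, a node whose removal leaves components with at most half its volume.
2. If the cell has two neighbors, add also the node $z'$ closest to $z$ on the tree path between them.

The node $z'$ lies in the cell. Its removal separates the two neighbors from each other, and from $z$ if $z\ne z'$. Hence (4.2) is preserved.

By (4.2), $C_0$ contains all nodes. At most $2m/2^\ell$ cells are treated when $C_\ell$ is formed, and each receives at most two new roots. Therefore

$$n_\ell=|C_\ell|-1\le8m/2^\ell . \tag{4.3}$$

*The aggregates.* A *link* of level $\ell$ is a tree path between two nodes of $C_\ell$ with no interior node in $C_\ell$. By (4.2), each cell contains the interior of at most one link. The links of one level are thus edge-disjoint, and each has at most $2^\ell$ edges.

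Let $E_\ell$ consist of the highest numbered edge of each link of level $\ell$. The aggregates of level $\ell$ are the components of $T$ after deletion of $E_\ell$.

No aggregate contains two roots, because every link has been cut. Each node $i$ of a cell remains connected to one neighbor of that cell, by a path that stays in the cell until its last step. So each aggregate has exactly one root, and we denote by $r_\ell(i)$ the root of the aggregate of $i$.

A link of level $\ell+1$ is a concatenation of links of level $\ell$, and its highest numbered edge is also the highest in one of them. Hence $E_{\ell+1}\subseteq E_\ell$, and the aggregates form a hierarchy.

### 4.2. Analysis

The first lemma is a form of the rule of [14] that is valid on all levels: a node is tied to its root at least as strongly as it is tied, by any one edge, to another aggregate.

**Lemma 4.1.** *If $e=\{i,j\}$ and $r_\ell(i)\ne r_\ell(j)$, then every edge $f$ on the tree path from $i$ to $r_\ell(i)$ satisfies $f\le e$.*

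*Proof.* We may assume $i\notin C_\ell$. By (4.1), the tree path from $i$ to $j$ uses only edges $f\le e$, and it contains an edge of $E_\ell$.

If this path reaches a root before crossing an edge of $E_\ell$, that root is $r_\ell(i)$ and we are done. Otherwise it first crosses an edge $f^*\in E_\ell$ on the link through the cell of $i$. The path from $i$ to $r_\ell(i)$ coincides with it until that link is reached, and then follows the link. Every edge $f$ of the link satisfies $f\le f^*\le e$. ∎

For a vector $v$ of level $\ell$ and an edge $e=\{i,j\}$, write $\delta_ev=v_{r_\ell(i)}-v_{r_\ell(j)}$. Then $\|v\|_{G_\ell}^2=\sum_e\|\delta_ev\|_{W_e}^2$. We define $F_\ell$ by

$$\|v\|_{F_\ell}^2=\sum_{f\in E_\ell\setminus E_{\ell+1}}\|\delta_fv\|_{W_f}^2 . \tag{4.4}$$

The edges in this sum are interior to aggregates of level $\ell+1$, so $F_\ell P_\ell=0$.

**Lemma 4.2.** *Under (1.3), the matrices $F_\ell$ satisfy (3.1) and (3.2). Moreover, up to a permutation, $J_\ell^TF_\ell J_\ell$ is block diagonal with blocks of order at most $2b$.*

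*Proof.* An edge $f\in E_\ell$ joins the aggregates rooted at the two ends $z,z'$ of its link, and $W_f\preceq W_e$ for every edge $e$ of that link. For $v$ of level $0$, the Cauchy–Schwarz inequality gives

$$\|v_z-v_{z'}\|_{W_f}^2\le2^\ell\sum_{e=\{i,j\}\text{ in the link}}\|v_i-v_j\|_{W_e}^2 .$$

Summing over the edge-disjoint links proves (3.2).

If neither $z$ nor $z'$ belongs to $C_{\ell+1}$, both lie in the same cell of level $\ell+1$. That cell contains at most two nodes of $C_\ell$, which proves the last statement.

For (3.1), let $v$ be of level $\ell$ and $u=v-P_\ell R_\ell v$. Denote by $\pi_i$ the tree path from $i$ to $r_{\ell+1}(i)$. Each aggregate of level $\ell$ met by $\pi_i$ is rooted either at $r_{\ell+1}(i)$ or in the level $\ell+1$ cell of $i$. There are at most three such aggregates. So $\pi_i$ contains at most two edges of $E_\ell$, and these are not in $E_{\ell+1}$.

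Consider an edge $e=\{i,j\}$.

- If $r_{\ell+1}(i)=r_{\ell+1}(j)$, then $\delta_eu=\delta_ev$. This is a signed sum of the $\delta_fv$ along the tree path from $i$ to $j$. That path is contained in $\pi_i\cup\pi_j$, and its edges satisfy $f\le e$ by (4.1).
- Otherwise $\delta_eu$ is a signed sum of the $\delta_fv$ along $\pi_i$ and $\pi_j$. These edges satisfy $f\le e$ by Lemma 4.1 on level $\ell+1$.

Only edges of $E_\ell$ contribute, so in both cases there are at most four terms, each with $W_e\preceq W_f$. Hence

$$\|\delta_eu\|_{W_e}^2\le4\sum_{f\in(\pi_i\cup\pi_j)\cap E_\ell}\|\delta_fv\|_{W_f}^2 .$$

A tree edge $f$ touches at most one cell of level $\ell+1$, and $f\in\pi_i$ forces $i$ to lie in that cell. By (4.2), $f$ appears on the right for fewer than $2^{\ell+1}$ edges $e$. Summing over $e$ proves (3.1). ∎

**Theorem 4.3.** *Let the graph be planar after removal of node $0$. From the graph and the numbering of its edges alone, a deterministic algorithm computes in $O(m\log m)$ operations a hierarchy, polynomials $p_\ell$, and linear formulas for $A_\ell$ and $F_\ell$ in terms of the weights. For every $b$ and all weights satisfying (1.3):*

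1. *the cycle is admissible and $\rho(E)\le1/2$;*
2. *forming the level matrices and the smoothers takes $O(b^2m+b^3n)$ operations;*
3. *one cycle takes $O(b^2m\log^{5/2}m)$ operations.*

*Proof.* Take $\widehat G_\ell=G_\ell$. Lemma 4.2 and Theorem 3.2 give the first statement. The tree takes $O(m\log m)$ operations, and the roots, aggregates and sparsity patterns take $O(m)$ per level.

The aggregates are connected, so the graph of $G_\ell$ is a minor of a planar graph, and $G_\ell$ has $O(n_\ell)$ nonzero blocks. The matrix $S_\ell$ has one term for each of the $n_\ell$ edges of $E_\ell$. Forming $G_{\ell+1}$ from $G_\ell$ and using (4.3) gives the second statement.

A visit to level $\ell$ costs $O(b^2n_\ell)$, and there are $\gamma_02^\ell$ visits. By (4.3), each of the $L$ levels costs $O(b^2mL^{3/2})$. ∎

### 4.3. Discrete PDEs

Consider $-\nabla\cdot(\alpha\nabla u)=f$ on a connected union of square mesh cells, with a Dirichlet condition on part of the boundary. Let $\alpha$ be constant on each mesh cell and otherwise arbitrary. In the five point box integration scheme, each mesh cell contributes its four sides as edges of weight $\alpha/2$.

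Theorem 4.3 therefore needs only the ranking of the mesh cells by $\alpha$. The interfaces need not be resolved on any coarse level, and thin channels and cross points are allowed. For instance, if $g$ is a given scalar field, one hierarchy serves for $\alpha=\varphi(g)$ with every positive nondecreasing function $\varphi$.

It also serves for $u$ with values in $\mathbb R^b$ and an SPD coefficient $\alpha=\sum_k\varphi_k(g)K_k$, where the $\varphi_k$ are nondecreasing and the $K_k\succeq0$ need not commute. A further example is the stochastic Galerkin method for a random coefficient whose realizations all have the same ranking. Its weights are $W_e=\mathbb E[w_e\,\chi\chi^T]$, where $w_e$ is the random scalar weight and $\chi$ is the vector of stochastic basis functions, and they satisfy (1.3).

### 4.4. Sharpness of the estimate

In our cycle the cost per level does not decrease with $\ell$. We now show that this is forced, for admissible cycles, when one hierarchy must serve for a whole ranking.

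Consider an $N\times N$ grid with $N\ge2$, $n=N^2$ and $b=1$. Horizontal edges have weight $1$. Vertical edges have weight $\alpha\in(0,1]$, as does one edge joining a left corner to node $0$. All these matrices satisfy (1.3) with the same numbering.

**Theorem 4.4.** *Fix a hierarchy and degrees $\gamma_\ell$. Assume that for each $\alpha\in(0,1]$ there is an admissible cycle with this hierarchy and these degrees such that $\rho(E)\le1/2$. Its matrices and polynomials may depend on $\alpha$ in any way. Then, for each level $\ell\ge1$ whose aggregates all have fewer than $N$ nodes,*

$$\Gamma_{\ell-1}\,n_{\ell-1}\ge n/5 . \tag{4.5}$$

*In particular, suppose that $n_L<N$ and that each aggregate is the union of at most $\sigma$ aggregates of the preceding level. Then $\sum_{\ell<L}\Gamma_\ell n_\ell\ge\frac n5(\log_\sigma N-1)$.*

*Proof.* Write $Q_j=P_0\cdots P_{j-1}$, $\Gamma=\Gamma_{\ell-1}$ and $X=\sum_{j<\ell}Q_jX_jQ_j^T$. Let $A_b$ be the block diagonal part of $A$ with respect to the aggregates of level $\ell$.

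The matrix $X$ has the same block structure, and $X\preceq A^{-1}$ by (2.2). Taking the diagonal blocks of $X^{1/2}AX^{1/2}\preceq I$ shows that $X\preceq A_b^{-1}$.

Markov's inequality for polynomials, applied to $p_j-1/2$, gives $p_j(x)\le\gamma_j^2x$ on $[0,1]$. Hence $Z_j\preceq\gamma_j^2Y_j$ and, since $\rho(E)\le1/2$,

$$\tfrac12A^{-1}\preceq Z_0\preceq\Gamma^2\big(A_b^{-1}+Q_\ell Z_\ell Q_\ell^T\big).$$

Given $v$, let $y$ minimize $d=\|v-Q_\ell y\|_{A_b}^2$, and set $h=A_b(v-Q_\ell y)$. Then $Q_\ell^Th=0$ and $d=h^Tv=h^TA_b^{-1}h$. It follows that $d^2\le\|v\|_A^2\,h^TA^{-1}h\le2\Gamma^2d\,\|v\|_A^2$; that is,

$$\min_y\|v-Q_\ell y\|_{A_b}^2\le2\Gamma^2\|v\|_A^2 . \tag{4.6}$$

First let $v$ be the indicator of a grid row, and let $\alpha\to0$. The right hand side of (4.6) tends to zero. An aggregate with fewer than $N$ nodes has an outgoing horizontal edge in each row that it meets. If an aggregate with value $c$ meets this row and another one, the left hand side is at least $(1-c)^2+c^2\ge1/2$. If the aggregate of node $0$ meets the row, it is at least $1$. Consequently node $0$ is alone in its aggregate, and every other aggregate lies in a single row.

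Now let $\alpha=1$. Every grid node has a vertical edge leaving its aggregate, so $A_b\succeq I$. Take for $v$ the column index, running from $0$ to $N-1$, so that $\|v\|_A^2\le n$. An aggregate with $s$ nodes contributes at least $(s^3-s)/12$ to the left hand side of (4.6). With $\tau=n/n_\ell$, convexity gives

$$n(\tau^2-1)/12\le2\Gamma^2n .$$

Thus $\tau\le5\Gamma$, and (4.5) follows from $n_{\ell-1}\ge n_\ell$.

For the last statement, aggregates of level $\ell$ have at most $\sigma^\ell$ nodes, and $n_L<N$ implies $\sigma^L>N$. Sum (4.5) over the levels $\ell\ge1$ with $\sigma^\ell<N$. ∎

On this grid the hierarchy of Section 4.1 has $\sigma\le9$, since a root is adjacent to at most four cells. Within the class of Theorem 4.4, with $\sigma\ge9$ fixed, the best possible cost therefore has an order between $n\log n$ and $n\log^{5/2}n$. The theorem does not cover multiplicative smoothing or smoothers that couple different aggregates.

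## 5. Problems on general graphs

### 5.1. Preliminaries

Planarity was used only to keep $G_\ell$ sparse. In general we have to discard edges, in a way that is valid for all weights at once. By summation by parts, it is enough to approximate every initial segment of the list of edges, as in online sparsification [4]. We adapt the method of [7], using two published results.

- *Spanners* [2]. Given a graph with $N$ nodes and $M$ edges with distinct lengths, and an integer $k$, one can select $O(kN^{1+1/k})$ edges in expected time $O(kM)$ with the following property. The endpoints of each other edge $e$ are joined by a path of at most $2k-1$ selected edges, each shorter than $e$. We use the edge numbers as lengths; among parallel edges only the first needs to be considered.
- *Random signs* [18]. If the $M_e$ are symmetric $N\times N$ matrices and the $\xi_e$ are independent uniform signs, then

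$$\Pr\Big[\big\|\textstyle\sum_e\xi_eM_e\big\|\ge\eta\Big]\le2N\exp\Big(-\eta^2\big/\big(2\|\textstyle\sum_eM_e^2\|\big)\Big). \tag{5.1}$$

Fix a level $\ell\ge1$ with $n_\ell\ge1$. Contract its aggregates and discard loops. This gives a graph with $N=n_\ell+1\le2^L$ nodes. Let $d_e\in\mathbb R^N$ be the signed incidence vector of edge $e$, with $d_e=0$ for loops. For a set $U$ of edges, put

$$\Lambda_t(U)=\sum_{e\in U,\ e\le t}d_ed_e^T .$$

**Lemma 5.1.** *In expected time $O(mL^7)$ one can compute numbers $c_e\ge0$, of which $O(n_\ell L^8)$ are nonzero, such that with probability at least $1-2^{-2L}$*

$$\sum_{e\le t}d_ed_e^T\preceq\sum_{e\le t}c_ed_ed_e^T\preceq\Big(1+\frac1L\Big)\sum_{e\le t}d_ed_e^T,\qquad t=1,\dots,m. \tag{5.2}$$

*Proof.* Let $\eta=1/(20L^2)$ and $s=40L^2/\eta^2=O(L^6)$. Let $U_0$ be the set of edges that are not loops. For $j=0,\dots,4L-1$, do the following.

1. Extract from $U_j$ successively $s$ spanners with $k=L$, each from the edges that remain. Call their union $B_j$.
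2. Put each edge of $U_j\setminus B_j$ into $U_{j+1}$ independently with probability $1/2$.

Set $c_e=2^j(1-\eta)^{-4L}$ for $e\in B_j$, and $c_e=0$ for all other edges. Each spanner has $O(NL)$ edges, and $U_j$ has expected size at most $2^{-j}m$. This gives the stated size and time.

Fix $j$ and $t$, and condition on $U_j$ and $B_j$. The endpoints of an edge $e\le t$ of $U_j\setminus B_j$ are joined by $s$ edge-disjoint paths in $B_j$. Each has fewer than $2L$ edges, all numbered below $e$. By the Cauchy–Schwarz inequality,

$$d_ed_e^T\preceq\frac{2L}s\,\Lambda_t(U_j).$$

Moreover,

$$\Lambda_t(B_j)+2\Lambda_t(U_{j+1})-\Lambda_t(U_j)=\sum_{e\in U_j\setminus B_j,\ e\le t}\xi_e\,d_ed_e^T \tag{5.3}$$

with independent uniform signs. Let $M_e$ be $d_ed_e^T$ multiplied on both sides by the pseudoinverse of $\Lambda_t(U_j)^{1/2}$. Then $\sum_eM_e\preceq I$ and $\|M_e\|\le2L/s$, so $\|\sum_eM_e^2\|\le2L/s$. By (5.1), the matrix (5.3) lies between $-\eta\Lambda_t(U_j)$ and $\eta\Lambda_t(U_j)$, except with probability $2Ne^{-10L}$.

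The probability that this fails for some $j,t$, or that $U_{4L}\ne\emptyset$, is at most

$$8LmNe^{-10L}+m2^{-4L}\le2^{-2L}.$$

Otherwise, for every $t$, the matrix $\sum_{i<j}2^i\Lambda_t(B_i)+2^j\Lambda_t(U_j)$ changes by a factor between $1-\eta$ and $1+\eta$, in the Loewner order, when $j$ increases by one. Then (5.2) follows from

$$\Big(\frac{1+\eta}{1-\eta}\Big)^{4L}\le e^{1/(2L)}\le1+\frac1L .\qquad∎$$

### 5.2. Analysis

**Theorem 5.2.** *Let the graph be arbitrary. From the graph and the numbering of its edges alone, a randomized algorithm computes in expected time $O(m\log^8m)$ a hierarchy, polynomials $p_\ell$, and linear formulas for $A_\ell$ and $F_\ell$ in terms of the weights. With probability at least $1-1/m$, the following hold simultaneously for every $b$ and all weights satisfying (1.3):*

1. *the cycle is admissible and $\rho(E)\le1/2$;*
2. *forming the level matrices and the smoothers takes $O(b^2m\log L+b^3n)$ operations, where $L=O(\log m)$;*
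3. *one cycle takes $O(b^2m\log^{21/2}m)$ operations.*

*Proof.* Use the hierarchy of Section 4.1, and apply Lemma 5.1 on each level $\ell\ge1$ that has unknowns. All applications succeed with probability at least $1-L2^{-2L}\ge1-1/m$. This event does not involve the weights.

Define $\widehat G_\ell$ by $\|v\|_{\widehat G_\ell}^2=\sum_ec_e\|\delta_ev\|_{W_e}^2$. With $W_{m+1}=0$,

$$\sum_ec_e\,d_ed_e^T\otimes W_e=\sum_{t=1}^m\Big(\sum_{e\le t}c_ed_ed_e^T\Big)\otimes(W_t-W_{t+1}),$$

and the same identity holds with every $c_e$ replaced by $1$. Each $W_t-W_{t+1}$ is nonnegative definite by (1.3), so (5.2) implies (3.3). Lemma 4.2 and Theorem 3.2 now give the first statement.

By (4.3), the matrix $H_\ell$ is a sum of $O(m\min(1,2^{-\ell}L^8))$ edge terms. Summing over $\ell$ gives the second statement. Multiplying by the number $\gamma_02^\ell$ of visits before summing gives $O(b^2mL^{21/2})$, which is the third. ∎

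The examples of Section 4.3 thus carry over to three and more dimensions, with no condition on the geometry of the jumps.

## 6. Closing remarks

The rule of aggregating each node with its strongly coupled side can be extended from two grids and resolved interfaces to all levels and all graphs. The ranking of the coefficients then suffices to build a solver of nearly linear cost. When the values change and the ranking does not, only fixed linear combinations and blocks of order at most $2b$ have to be recomputed. Because no value enters the setup, the same solver applies to ordered matrix coefficients.

The method does not have optimal order, and we make no claim about its practical speed. The constants are large, especially in Section 5, and the cycle visits the coarse levels very often. Theorem 4.4 shows that one logarithm is necessary in its class of cycles. We have not determined the exact power, nor whether more general smoothers allow linear cost. It also remains open whether matrix weights forming two chains can be treated; the hard instances of [12] use three.
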